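# Sharp Limits on the Latent Dimension in Probabilistic Boolean Matrix Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Recent recovery guarantees for the DINA model, a probabilistic Boolean matrix factorization, depend on a leave-one-out constant $\Xi$ that constrains both binary factor matrices. We determine how large this constant can be, and hence how many latent attributes an $N\times P$ matrix can support. With $K$ attributes and at most $d\le\sqrt K$ attributes per item, the best constant is asymptotically $d/(K+d^2)$. Without a restriction on the items, it is asymptotically $1/(2\sqrt K)$. We then find the sharp sample size, optimized over all pairs of factor matrices, at which the truth becomes a fixed point of rounded coordinate ascent. It is $NP\sim 4K(\log K)^2/\Lambda^2$, where $\Lambda$ is the Chernoff information of the noise. The simplest optimal design does not identify $K$. We construct designs that attain the same optimal $\Xi$ asymptotically and whose factorization, including $K$, is unique among those satisfying the leave-one-out conditions with that constant. They can be recovered exactly from noisy data without initialization, even when the latent dimension is within logarithmic factors of the number of observed entries.

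**Keywords:** Boolean matrix factorization; DINA model; Latent dimension; Optimal test design; Overcomplete models; Sharp threshold.

## 1 Introduction

In the DINA model (Junker and Sijtsma, 2001), each of $N$ subjects possesses some of $K$ binary attributes, and each of $P$ items requires some of them. Up to noise, a response is positive when the subject possesses everything that the item requires. Kunes, Yin and Gu, cited below as KYG, developed a scalable variational algorithm that estimates the attribute matrix $\mathbf A$, the loading matrix $\mathbf Q$, and $K$.

Their theory rests on two leave-one-out conditions. Changing one entry of $\mathbf A$ must change a fraction $\Xi$ of that subject's ideal responses, and changing one entry of $\mathbf Q$ must do the same for that item. Their upper and lower bounds on $N$ and $P$ scale as $1/\Xi$, with no explicit polynomial dependence on $K$. The cost of a large latent dimension is therefore contained in $\Xi$. This suggests a question: *how large can $\Xi$ be when there are $K$ attributes, and how large can $K$ be for a data matrix of a given size?*

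Either condition is easy to satisfy alone. If every subject possesses all attributes and every item requires all of them, the first holds with $\Xi=1$, while the second fails. The difficulty comes from their interaction. A test made of identity blocks has $\Xi\le1/K$, so such a test needs at least $K$ items.

Existing identifiability theory does not quantify this interaction. The DINA conditions of Gu and Xu (2021, 2023) require identity submatrices in $\mathbf Q$. Lin and Xu (2026) remove that requirement for population identifiability. Uniqueness results for minimal Boolean factorizations (DeSantis et al., 2022) concern the Boolean rank, which never exceeds $\min(N,P)$.

The closest quantitative results come from combinatorics. The first leave-one-out condition is a disjunctness property of the kind used in group testing (Kautz and Singleton, 1964; Erdős et al., 1985). Sharp noisy thresholds are available there for standard random tests (Chen and Scarlett, 2024), but $\mathbf Q$ is known, so the second condition does not arise. For random intersection graphs on $n$ vertices, Göbel et al. (2025), extending Nikoletseas et al. (2012), show that as many as $n^{2-\alpha}$ random cliques can be identified, for any fixed $\alpha>0$. We optimize over all factor matrices, reach the boundary near $n^2$, and obtain leading constants. Our fixed-point question is analogous to the capacity problem for associative memories (McEliece et al., 1987).

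**Our Contributions.** *Structurally*, we find the optimal $\Xi$, to first order, for every bound on the number of attributes per item. *Statistically*, we establish a sharp fixed-point threshold over all designs at every fixed noise level, together with a local minimax lower bound for arbitrary estimators. *Methodologically*, we construct asymptotically optimal designs that are also globally identifiable, and we recover them without knowing $K$ or an initial value. In these designs $K$ can be much larger than both $N$ and $P$.

§2 fixes the model. §3 describes the designs and the estimator, §4 states the guarantees, and §5 discusses their scope. All proofs are in the Supplementary Material that follows the references.

## 2 Model Setup

Write $[M]=\{1,\dots,M\}$. A *design* is a pair $\mathbf A\in\{0,1\}^{N\times K}$, $\mathbf Q\in\{0,1\}^{P\times K}$. Recovery is always understood up to a common permutation of the columns. The ideal responses are
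$$\eta_{ij}=\prod_{k=1}^K A_{ik}^{Q_{jk}}.$$
As in the theory of KYG, the slipping and guessing rates equal a known $s\in(0,1/2)$. Thus $\mathbf Y$ is obtained by corrupting each $\eta_{ij}$ independently with probability $s$. Put
$$\epsilon=\tfrac12-s,\qquad \rho=\log\frac{1-s}{s},\qquad \Lambda=-\log\big(2\sqrt{s(1-s)}\big).$$
Limits are taken as $K\to\infty$. The rate $s$ may vary with $K$, provided that it stays bounded away from zero and $\log(1/\epsilon)=o(\log K)$. The results transfer to the disjunctive DINO model by complementation.

Attribute $k$ corresponds to the rectangle
$$r_k=R_k\times C_k,\qquad R_k=\{i:A_{ik}=0\},\qquad C_k=\{j:Q_{jk}=1\}.$$
An entry $(i,j)$ is *covered* if it lies in some $r_k$, which means that $\eta_{ij}=0$. It is *private* if it lies in exactly one $r_k$. The *lines* of a rectangle are its rows and its columns.

A *flip* changes one entry of $\mathbf A$ or $\mathbf Q$. Its *witnesses* are the entries at which $\eta$ changes. If the flip removes a line from $r_k$, the witnesses are that line's private entries in $r_k$. If it adds a row $i$, they are the uncovered entries of $\{i\}\times C_k$, and likewise for a column. The conditions of KYG are lower bounds on the number of witnesses.

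**Assumption 1.** *For all $(i,k)$, $\ \sum_j Q_{jk}\prod_{l\ne k}A_{il}^{Q_{jl}}\ge\Xi P$.*

**Assumption 2.** *For all $(j,k)$, $\ \sum_i(1-A_{ik})\prod_{l\ne k}A_{il}^{Q_{jl}}\ge\Xi N$.*

A design has *margin $m$* if every flip has at least $m$ witnesses. For $N=P=n$, this is Assumptions 1 and 2 with $\Xi=m/n$. These notions are symmetric in rows and columns. Deleting an attribute can only enlarge the witness sets of the other attributes.

## 3 New Designs and Recovery Algorithm

**The Grid Design.** Our first design uses the set system that is extremal in the intersection-representation theorem of Erdős et al. (1966).

**Example 1.** Arrange $K=L^2$ attributes in an $L\times L$ grid, with $L\ge3$. The grid has $2L$ horizontal and vertical strips. For each strip, take $m$ subjects who lack exactly that strip and $m$ items that require exactly that strip. Then $N=P=2Lm$.

Consider a subject who lacks a horizontal strip $H$. If $k\in H$, the witnesses for attribute $k$ come from the items of the vertical strip through $k$. If $k\notin H$, they come from the items of the horizontal strip through $k$. The other cases are symmetric. Every flip has exactly $m$ witnesses, so $\Xi=1/(2\sqrt K)$.

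The same ideal responses have a second factorization with only $2L$ attributes. Assign one attribute to each strip. It is lacked by the subjects of that strip and required by the items whose strips meet it. Every flip now has $m$, $(L-1)m$ or $(L+1)m$ witnesses. Hence Assumptions 1 and 2 do not distinguish $K$ from $2\sqrt K$, even when $\Xi$ is known.

**Lifted Designs.** The ambiguity in Example 1 comes from large covered rectangles that are not attributes. We want to remove them while keeping the proportions of the grid. About half of the matrix should be uncovered and half private, yet only half of each attribute should be private. The overlaps must therefore be concentrated on a negligible set of entries.

The following construction achieves this with $f=1/2$. Other values $f\in[1/2,1)$ give items with fewer attributes. The integers $D,q,M,h,\ell$ are chosen in Supplement S.3.

*Step 1 (template).* Let $w=\lfloor q\log(1/f)\rfloor$ and $v=q^w$. The template has one attribute for each array $\kappa\in[D]^{w\times q}$. For $x\in[q]^w$, let $\kappa^x$ be $\kappa$ with the positions $(1,x_1),\dots,(w,x_w)$ replaced by blanks. The rows of the template are all distinct arrays of this form, and its columns are a second copy of that set. Attribute $\kappa$ has row set $R_\kappa$ and column set $C_\kappa$, both equal to $\{\kappa^x:x\in[q]^w\}$.

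Let $G$ be the bipartite graph of covered entries. A row and a column are adjacent in $G$ exactly when they agree wherever neither is blank.

*Step 2 (packing).* Choose edge-disjoint copies $G_1,\dots,G_B$ of $G$ that nearly fill the complete bipartite graph $[M]\times[M]$. Rows are mapped to rows and columns to columns.

*Step 3 (lifting).* Take a prime $\ell>B$ and disjoint sets $T,T'\subset\mathbb F_\ell$ of size $h$. The subjects are $[M]\times T\times\mathbb F_\ell$ and the items are $[M]\times T'\times\mathbb F_\ell$. A *cell* is a polynomial
$$\varphi(t)=ct^2+c_1t+c_0,\qquad c\in[B],\quad c_0,c_1\in\mathbb F_\ell .$$
It carries an enlarged copy of the template. Each row $u$ of $G_c$ is replaced by the $h$ subjects $(u,t,\varphi(t))$, $t\in T$, and each column is replaced in the same way using $T'$. Every template attribute becomes a square of side $a=vh$. The use of polynomials to keep intersections small follows Kautz and Singleton (1964).

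*Step 4 (thinning).* Keep each cell independently with probability $1-f$. The design consists of all attributes of the kept cells.

**Recovery Without Initialization.** The estimator searches for nearly covered rectangles and retains the best version of each.

> **Algorithm 1: Rectangle scan**
>
> **Data:** $\mathbf Y$, $s$, $m$.
>
> 1. Set $Z_{ij}=(Y_{ij}-s)/(2\epsilon)$ and $\gamma_0=10^{-5}$.
> 2. Call a rectangle a *candidate* if both of its sides lie in $[m,3m]$ and the average of $Z$ over it is at most $\gamma_0/2$.
> 3. Give each candidate the score $S(r)=\sum_{(i,j)\in r}(1/10-Z_{ij})$.
> 4. Discard $r$ if some candidate with a larger score contains all but at most $m/10$ of the lines of $r$.
>
> **Result:** One attribute for each remaining rectangle.

## 4 Theoretical Guarantees

Let $\Xi^*(K,d)$ be the supremum of the constants for which Assumptions 1 and 2 hold, over all $N$, $P$ and all designs with $K$ attributes and at most $d$ attributes per item.

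**Theorem 1 (Optimal leave-one-out constant).** *Put $d_*=\min(d,\sqrt K)$. For all positive integers $K$ and $d$,*
$$\Xi^*(K,d)\le\frac{d_*}{K+d_*^2-d_*}.$$
*Moreover, uniformly in $d$,*
$$\Xi^*(K,d)=(1+o(1))\,\frac{d_*}{K+d_*^2}.$$
*In particular, every design has $\Xi\le1/(2\sqrt K-1)$, and the optimum is asymptotic to $1/(2\sqrt K)$.*

A constant $\Xi$ thus forces a bounded latent dimension. Items with $d\ll\sqrt K$ attributes improve on single-attribute items by a factor of about $d$, and nothing is gained to first order beyond $d=\sqrt K$.

Independent random entries do not give the optimal constant. If $\mathbb P(A_{ik}=0)=p_1$ and $\mathbb P(Q_{jk}=1)=p_2$, the smaller of the two expected leave-one-out fractions is
$$\min(p_1,p_2)(1-p_1p_2)^{K-1}\le\frac{1+o(1)}{\sqrt{2eK}}.$$

We next consider noisy data. Call the true design *stable* if every flip strictly lowers the likelihood. Equivalently, fewer than half of the witnesses of each flip are corrupted.

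Stability is the fixed-point property of rounded coordinate ascent. When the updates of KYG are evaluated at the true binary matrices with all columns active, each sigmoid is applied to the log-likelihood ratio between the two values of its coordinate. Stability says that every update lands on the correct side of $1/2$. It is also necessary for the truth to be the unique joint maximum likelihood estimate.

**Theorem 2 (Sample complexity over all designs).** *Fix $\delta\in(0,1)$ and consider designs with $K$ attributes.*

*(A) Uniformly over all designs with*
$$NP\le(4-\delta)\,\frac{K(\log K)^2}{\Lambda^2},$$
*the probability of stability tends to zero. There are designs with $N=P$ and $NP\le(4+\delta)K(\log K)^2/\Lambda^2$ for which it tends to one.*

*(B) Suppose that an estimator has error probability $o(1)$ uniformly over a design and all designs one flip away from it. Then*
$$NP\ge(1-o(1))\,\frac{K(\log K)^2}{(\epsilon\rho)^2}.$$

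At a fixed noise level, part (A) says that the largest number of stable attributes in an $n\times n$ matrix is asymptotic to $\Lambda^2n^2/(16\log^2n)$. Part (B) applies even when the estimator knows the truth up to one entry.

Example 1 shows that local conditions need not identify the model. We therefore add a global condition. It is a robust bipartite version of the single-label clique property of Nikoletseas et al. (2012) and Göbel et al. (2025).

**Assumption 3.** *The design has margin $m$, and every $r_k$ has both sides at most $3m$. If a rectangle has both sides at least $m$ and at most a fraction $\gamma_0$ of its entries is uncovered, then all but at most $m/10$ of its lines belong to a single $r_k$.*

**Proposition 1 (Global identifiability and recovery).** *Suppose that Assumption 3 holds.*

*(i) Every design with margin $m$ and the same ideal responses has the same $K$ and the same factor matrices, up to column permutation.*

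*(ii) There is an absolute constant $C$ such that, if $\epsilon^2m\ge C\log(NP)$, Algorithm 1 recovers $(\mathbf A,\mathbf Q,K)$ with probability at least $1-1/(NP)$.*

Our last theorem shows that this stronger requirement costs nothing, to first order, in $\Xi$.

**Theorem 3 (Optimal identifiable designs).** *Fix $f\in[1/2,1)$ and $\delta>0$. For all large $K$ and every integer $m\in[(\log K)^3,K^{1/3}]$, there is a design with at least $K$ attributes such that*
$$N=P\le(1+\delta)\,m\sqrt{\frac{K}{f(1-f)}},\qquad \max_j\sum_kQ_{jk}\le(1+\delta)\sqrt{\frac{K(1-f)}{f}}.$$
*This design satisfies Assumption 3, and so does every design one flip away from it.*

Taking $f=1/2$ and $m=\lceil\max\{(\log K)^3,\,2C\epsilon^{-2}\log K\}\rceil$ gives the following.

**Corollary 1.** *There are designs with at least $K$ attributes, $\Xi=(1-o(1))/(2\sqrt K)$, and*
$$N=P=O\Big(\sqrt K\,\max\{(\log K)^3,\ \epsilon^{-2}\log K\}\Big),$$
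*such that Algorithm 1 has error probability $o(1)$ uniformly over the design and its one-flip neighbors.*

Since $\rho\sim4\epsilon$ as $\epsilon\to0$, this matches Theorem 2(B) up to a constant when $\epsilon\le1/\log K$. At a fixed noise level, $N$ and $P$ exceed the lower bound by a factor $O((\log K)^2)$.

## 5 Discussion

The two leave-one-out conditions impose a square-root law on the latent dimension: $N$ and $P$ of order $\sqrt K$, up to logarithms, can support $K$ attributes, and no smaller square matrix can. In particular, the default truncation $K_{\max}=P$ of KYG is a modeling restriction. In our overcomplete designs a factorization with at most $P$ attributes always exists, but it cannot have margin $m$. It is the margin, and not minimality, that identifies $K$.

The sharp constant in Theorem 2(A) concerns stability. For global recovery we obtain the optimal order only at weak signal, and we do not determine the leading constant. Algorithm 1 is an exhaustive search, which takes quasi-polynomial time when $m$ is polylogarithmic. The lifted designs require very large $K$, whereas Example 1 and the upper bound in Theorem 1 are nonasymptotic. Efficient recovery near the limit and item-specific noise rates remain open.

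## References

Chen, J. and Scarlett, J. (2024). Exact thresholds for noisy non-adaptive group testing. *arXiv:2401.04884*.

DeSantis, D., Skau, E., Truong, D. P., and Alexandrov, B. (2022). Factorization of binary matrices: Rank relations, uniqueness and model selection of Boolean decomposition. *ACM Transactions on Knowledge Discovery from Data*, 16(6):1–24.

Erdős, P., Frankl, P., and Füredi, Z. (1985). Families of finite sets in which no set is covered by the union of $r$ others. *Israel Journal of Mathematics*, 51:79–89.

Erdős, P., Goodman, A. W., and Pósa, L. (1966). The representation of a graph by set intersections. *Canadian Journal of Mathematics*, 18:106–112.

Frankl, P. and Rödl, V. (1985). Near perfect coverings in graphs and hypergraphs. *European Journal of Combinatorics*, 6:317–326.

Göbel, A., Ruff, J., and Schiller, L. (2025). Robust algorithms for finding cliques in random intersection graphs via sum-of-squares. *arXiv:2511.20376*.

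Gu, Y. and Xu, G. (2021). Sufficient and necessary conditions for the identifiability of the Q-matrix. *Statistica Sinica*, 31:449–472.

Gu, Y. and Xu, G. (2023). A joint MLE approach to large-scale structured latent attribute analysis. *Journal of the American Statistical Association*, 118(541):746–760.

Junker, B. W. and Sijtsma, K. (2001). Cognitive assessment models with few assumptions, and connections with nonparametric item response theory. *Applied Psychological Measurement*, 25:258–272.

Kautz, W. H. and Singleton, R. C. (1964). Nonrandom binary superimposed codes. *IEEE Transactions on Information Theory*, 10:363–377.

Kunes, R. Z., Yin, M., and Gu, Y. Scalable variational inference for probabilistic Boolean matrix factorization with unknown latent dimension. Manuscript.

Lin, M. and Xu, G. (2026). Characterizing identifiability in Boolean factor models. *arXiv:2610.02682*.

McEliece, R. J., Posner, E. C., Rodemich, E. R., and Venkatesh, S. S. (1987). The capacity of the Hopfield associative memory. *IEEE Transactions on Information Theory*, 33:461–482.

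Nikoletseas, S., Raptopoulos, C., and Spirakis, P. G. (2012). Maximum cliques in graphs with small intersection number and random intersection graphs. In *MFCS*.

Pippenger, N. and Spencer, J. (1989). Asymptotic behavior of the chromatic index for hypergraphs. *Journal of Combinatorial Theory, Series A*, 51:24–42.

## Supplementary Material

### S.1 Proofs of Theorems 1 and 2

Let $W_{ik}$ be the witness set of the flip of $A_{ik}$. Suppose that item $j$ requires $d_j$ attributes and that its column has $p_j$ private entries and $u_j$ uncovered entries. A private entry of this column lies in one set $W_{ik}$, an uncovered entry lies in $d_j$ of them, and any other entry lies in none. Therefore
$$\sum_{i,k}|W_{ik}|=\sum_j(p_j+d_ju_j),\qquad u_j\le N-p_j.\tag{1}$$

**Proof of Theorem 1.** Let $\Xi>0$. By Assumption 1 and (1), some $j$ has $p_j+d_ju_j\ge NK\Xi$, and this forces $d_j\ge1$. The $d_j$ flips that remove column $j$ from an attribute have disjoint sets of private witnesses. Assumption 2 thus gives $p_j\ge d_j\Xi N$, and
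$$NK\Xi\le d_jN-(d_j-1)p_j\le d_jN-d_j(d_j-1)\Xi N.$$
Hence $\Xi\le(K/d_j+d_j-1)^{-1}$. On $[1,d]$, the function $K/x+x$ is smallest at $d_*$. This proves the upper bound, which is uniformly asymptotic to $d_*/(K+d_*^2)$.

For the lower bound, it suffices to treat sequences along which $d_*/\sqrt K\to\theta\in[0,1]$.

If $\theta=0$, let the missing sets of the subjects and the required sets of the items each run through all $d$-subsets of $[K]$. A fraction $d/K$ of the items require $k$. Among them, a fraction at least $1-d^2/(K-1)$ require no other attribute that a given subject lacks. By symmetry, both assumptions hold with $\Xi=(1-o(1))d/K$.

If $\theta>0$, take $0<\theta'<\theta$ and $\delta>0$ with $(1+\delta)\theta'<\theta$. Apply Theorem 3, whose proof does not use Theorem 1, with $f=1/(1+\theta'^2)$. Delete any surplus attributes. For large $K$, every item requires at most $d$ attributes, and
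$$\Xi\ge\frac{\theta'}{(1+\delta)(1+\theta'^2)\sqrt K}.$$
Let $\delta\to0$ and $\theta'\to\theta$. ∎

Stability does not force every witness set to be large, and witness sets may overlap heavily. We need a version of the counting bound that tolerates exceptional entries.

**Lemma S.1.** *Let $m_0\ge1$. Suppose that a set $X$ of entries meets every witness set of size less than $m_0$. Then*
$$K\le2|X|+\frac{NP}{4m_0^2}\Big(1+\frac{m_0}{\sqrt K}\Big)^2.$$

*Proof.* No witness set is empty, so every attribute has a private entry and $NP\ge K$. By symmetry we may assume that $N\ge P$, and then $N\ge\sqrt K$.

Call an attribute *good* if none of its private entries lies in $X$. At least $K-|X|$ attributes are good. Removing a line from a good attribute has at least $m_0$ witnesses. Item $j$ therefore requires at most $p_j/m_0\le N/m_0$ good attributes.

It follows that an entry of $X$ lies in at most $N/m_0$ sets $W_{ik}$ with $k$ good. So at most $|X|N$ of these sets have size less than $m_0$. Repeating the count (1) over good attributes gives
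$$m_0N(K-2|X|)\le\sum_j\Big(p_j+\frac{p_j(N-p_j)}{m_0}\Big)\le\frac{P(N+m_0)^2}{4m_0}.$$
Divide by $m_0N$. ∎

**Proof of Theorem 2(A).** Take $\zeta\in(0,1)$ with $4(1-\zeta)^2>4-\delta$ and $4(1+\zeta)^2<4+\delta$. Put $m_0=(1-\zeta)\log K/\Lambda$, which is $K^{o(1)}$.

A design with an empty witness set is never stable, so assume that there is none. For $1\le u<m_0$,
$$\mathbb P\{\mathrm{Bin}(u,s)\ge u/2\}\ge\binom{u}{\lceil u/2\rceil}s^{\lceil u/2\rceil}(1-s)^{\lfloor u/2\rfloor}\ge\frac{\sqrt s\,e^{-\Lambda u}}{u+1}\ge K^{-1+\zeta-o(1)}.$$

Choose a maximal family of pairwise disjoint witness sets of size less than $m_0$. Suppose that it has fewer than $K^{1-\zeta/2}$ members. Its union then has size $o(K)$ and satisfies the hypothesis of Lemma S.1. This gives $NP\ge(4-o(1))Km_0^2$, contrary to the assumed bound on $NP$.

The family therefore has at least $K^{1-\zeta/2}$ members. They are corrupted independently, so the probability of stability is at most $\exp(-K^{\zeta/2-o(1)})$.

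For the second assertion, use Example 1 with $L=\lceil\sqrt K\rceil$ and $m=\lceil(1+\zeta)\log K/\Lambda\rceil$, and delete surplus attributes. A *segment* consists of one subject together with the $m$ items of a strip, or one item together with the $m$ subjects of a strip. Every witness set is a nonempty disjoint union of segments. There are $8L^2m$ segments, and by Chernoff's bound each is at least half corrupted with probability at most $e^{-\Lambda m}$. Stability thus fails with probability at most $K^{-\zeta+o(1)}$. Finally, $NP=4L^2m^2$ satisfies the stated bound. ∎

**Proof of Theorem 2(B).** No witness set is empty, since otherwise two inequivalent designs would have the same distribution. In particular, the rectangles $r_k$ are distinct. Different flips then give designs that are inequivalent under column permutation.

Fix $\zeta\in(0,1)$ and put $m_0=(1-\zeta)\log K/(2\epsilon\rho)$. Let $F$ be the number of flips with fewer than $m_0$ witnesses. Each gives a distribution whose Kullback–Leibler divergence from the original one is at most $2\epsilon\rho m_0$. If $F\ge2$, Fano's inequality yields
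$$(1-o(1))\log F\le(1-\zeta)\log K+\log2.$$
Thus $F=o(K)$. Form $X$ by taking one witness of each such flip. Lemma S.1 gives $NP\ge(4-o(1))Km_0^2$. Let $\zeta\to0$. ∎

### S.2 Proof of Proposition 1

Say that a rectangle is *attached* to $r_k$ if at most $m/10$ of its lines lie outside $r_k$. In a design with margin $m$, every attribute has both sides at least $m$.

**Part (i).** Let $r'$ be an attribute of the second design. It is fully covered, so it is attached to some $r_k$. Adding to $r'$ a line of $r_k$ that it lacks would have at most $m/10$ witnesses. Hence $r_k\subseteq r'$. Adding to $r_k$ a further line of $r'$ would have no witnesses, so $r'=r_k$.

No rectangle occurs twice in the second design, since each has a private entry there. Every $r_k$ occurs, since its private entries must be covered.

**Part (ii).** The variables $Z_{ij}$ are independent, have means $\eta_{ij}$, and have range $1/(2\epsilon)$. At most $(N+P+1)^{6m}$ rectangles are examined. By Hoeffding's inequality, the average over any one of them deviates from its mean by more than $\gamma_0/2$ with probability at most $2\exp(-2\epsilon^2\gamma_0^2m^2)$. For large $C$, with probability at least $1-1/(2NP)$, every $r_k$ is therefore a candidate and every candidate is attached to some $r_k$.

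Fix a rectangle $r\ne r_k$ that has sides in $[m,3m]$ and is attached to $r_k$. Suppose that it omits $u$ lines of $r_k$ and has $u'\le m/10$ additional lines. Then
$$|r\setminus r_k|\le3mu',\qquad 0.9mu\le|r_k\setminus r|\le3mu.$$
If $u\le m/2$, each additional line has at least $m/2$ of its witnesses in $r$. These uncovered entries are distinct, so
$$\mathbb E\{S(r)-S(r_k)\}\le0.3mu'-0.5mu'-0.09mu.$$
If $u>m/2$, then $u'\le u/5$, and the expectation is at most $0.3mu'-0.09mu\le-0.03mu$. In both cases it is at most $-m(u+u')/40$.

The difference involves at most $3m(u+u')$ entries. Hoeffding's inequality gives
$$\mathbb P\{S(r)\ge S(r_k)\}\le\exp\{-\epsilon^2m(u+u')/600\}.$$
There are at most $NP$ attributes, and at most $(N+P)^t$ choices of $r$ with $u+u'=t$. For large $C$, with probability at least $1-1/(2NP)$, every such $r$ has a smaller score than $r_k$. All candidates other than the true attributes are then discarded.

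Finally, suppose that a candidate $r'$ contains all but at most $m/10$ lines of $r_k$ and is attached to $r_l$. Then $r_k$ has at most $m/5$ lines outside $r_l$. If $l\ne k$, a common row has at most $m/5$ private entries in $r_k$, which contradicts the margin. Thus $l=k$ and $S(r')\le S(r_k)$, so $r_k$ is retained. ∎

### S.3 Proof of Theorem 3

We first study the template. Let $K_G$ be its number of attributes, and put $f_q=(1-1/q)^w$.

**Lemma S.2.** *Suppose that $D\ge2$, $D^2\le q$ and $1\le w\le q$.*

*(a) Every line of every attribute has $f_qv$ private entries in that attribute. The graph $G$ has at most $K_Gv^2(f_q+1/D)$ edges.*

*(b) A row outside $R_\kappa$ has at most $v/q$ neighbors in $C_\kappa$. Two attributes share at most $v/q$ rows. The same statements hold for columns.*

*(c) Let $\mu$ and $\nu$ be distributions on the rows and the columns, with all point masses at most $4/v$. If independent draws from them are adjacent with probability at least $1-\beta$, then some $\kappa$ satisfies*
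$$\mu(R_\kappa)\,\nu(C_\kappa)\ge1-16\beta-32D^2/q.$$

*Proof.* (a) The entry $(\kappa^x,\kappa^y)$ lies in $D^b$ attributes, where $b$ is the number of coordinates at which $x$ and $y$ agree. For fixed $x$, a fraction $f_q$ of the choices of $y$ have $b=0$. To count edges, sum $D^{-b}$ over all entries of all attributes.

(b) A row outside $R_\kappa$ disagrees with $\kappa$ at some nonblank position. Its neighbors in $C_\kappa$ must be blank there, and $v/q$ members of $C_\kappa$ are. Similarly, a row shared by two attributes must be blank at a position where they differ.

(c) Draw rows $\xi_1,\dots,\xi_4$ from $\mu$ and columns $\chi_1,\dots,\chi_4$ from $\nu$, all independently. Let $b$ count the positions that are blank in all of $\xi_1,\xi_2,\xi_3$. Define $b'$ in the same way from $\chi_1,\chi_2,\chi_3$.

Condition on $\xi_1,\chi_1,\chi_2,\chi_3$, and put $t=\max(1,b')$. A row adjacent to these three columns is determined by its blank pattern and its values at their $b'$ common blanks. There are thus at most $D^t$ such rows for each pattern. The number of pairs of patterns for $(\xi_2,\xi_3)$ that give $b\ge t$ is at most
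$$\binom wt v^2q^{-2t}\le v^2q^{-t}.$$
So the probability that the first three rows are adjacent to the first three columns and that $b\ge\max(1,b')$ is at most $16D^2/q$. The same bound holds with rows and columns exchanged.

With probability at least $1-16\beta-32D^2/q$, all sixteen pairs are therefore adjacent and $b=b'=0$. Every position is then nonblank in one of the first three rows and in one of the first three columns. Adjacency forces all six arrays to be restrictions of a single $\kappa$, which they determine. It also forces $\xi_4\in R_\kappa$ and $\chi_4\in C_\kappa$. Conditioning on the best value of the six arrays proves (c). ∎

**Choice of parameters.** Put $\gamma=2\gamma_0$, and let $\zeta>0$ be small in terms of $f$ and $\delta$. Choose $D\ge1/\zeta$. Then choose $q$ so large that Lemma S.2 applies and
$$1/q\le\zeta,\qquad|f_q-f|\le\zeta,\qquad32D^2/q\le\gamma.$$

We use the following packing theorem (Frankl and Rödl, 1985; Pippenger and Spencer, 1989). For fixed $r\ge2$ and $\zeta>0$, there is $\zeta'>0$ with this property: every $r$-uniform hypergraph that is regular of sufficiently large degree $\Delta$, and in which any two vertices lie in at most $\zeta'\Delta$ edges, has a matching that covers all but a fraction $\zeta$ of its vertices.

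Take the entries of $[M]\times[M]$ as vertices and the edge sets of the copies of $G$ as hyperedges, so that $r$ is the number of edges of $G$. This hypergraph is regular by symmetry. The row and column permutations that fix one entry move any other entry through at least $M-1$ positions, so two entries lie in at most $r\Delta/(M-1)$ hyperedges. For a large constant $M$, the packing theorem and Lemma S.2(a) give
$$BK_G\ge\frac{(1-\zeta)M^2}{(f+2\zeta)v^2}.\tag{2}$$

None of these choices depends on $K$. Now put $h=\lceil m/((f-3\zeta)v)\rceil$, and let $\ell$ be the least prime such that
$$\frac{(1-\zeta)^2(1-f)}{f+2\zeta}\Big(\frac{M\ell}{v}\Big)^2\ge K.\tag{3}$$
By the prime number theorem, (3) is an asymptotic equality. Hence $\ell\asymp\sqrt K$, and $\ell>\max(B,2h)$ for large $K$. Also $(f-3\zeta)a\ge m$ and $a+1\le3m$. The common value of $N$ and $P$ is
$$n=Mh\ell=(1+O(\zeta))\,m\sqrt{\frac{K}{f(1-f)}},\tag{4}$$
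where the implied constants may depend on $f$. With probability $1-o(1)$, at least $(1-\zeta)(1-f)B\ell^2$ cells are kept. By (2) and (3), there are then at least $K$ attributes.

**Geometry of the cells.** A cell *owns* the entries that lie in its attributes. We use two facts.

First, each entry has at most one owner. Its coordinates in $[M]\times[M]$ determine $c$, and its two points, which have different abscissae, determine $c_0$ and $c_1$. An entry is covered exactly when it has an owner and that owner is kept.

Second, two cells share at most $2M$ lines, because distinct quadratics agree at no more than two points.

**Margins and item sizes.** By the first fact and Lemma S.2(a), removing a line from an attribute has $f_qa\ge(f-\zeta)a$ witnesses.

Consider an attribute $k$ of a cell $\varphi$ and a row $i\notin R_k$. By Lemma S.2(b), $\varphi$ owns at most $a/q$ entries of $\{i\}\times C_k$. Every other cell owns at most $2M$ of them. By Hoeffding's inequality, the other kept cells own more than $(1-f+\zeta)a$ of these entries with probability at most $\exp(-\zeta^2a/M)$.

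Since $a\ge(\log K)^3$, we can take a union bound over the $K^{O(1)}$ pairs of a line and a potential attribute. With probability $1-o(1)$,
$$\text{every flip has at least }(f-2\zeta)a\text{ witnesses.}\tag{5}$$

A cell owns at most $Mh$ entries of a full column. The same argument shows that, except with probability $n\exp(-2\zeta^2\ell)$, every column has at most $(1-f+\zeta)n$ covered entries. By (5), an item then requires at most $(1-f+\zeta)n/m$ attributes. Together with (4), this gives both inequalities of the theorem for small $\zeta$.

**Nearly covered rectangles.** Put $\tau=\lceil6\gamma^{-2}\log n\rceil$. Given a sequence of $\tau$ rows and a sequence of $\tau$ columns, consider the distinct cells that own at least one of the resulting entries. There are at most $\tau^2$ of them, and each is kept with probability at most $1/2$. Hoeffding's inequality shows that
$$\#\{\text{kept cells}\}-\#\{\text{dropped cells}\}\le\gamma\tau^2\tag{6}$$
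holds for all such sequences, except with probability $n^{2\tau}e^{-\gamma^2\tau^2/2}=o(1)$. Fix an outcome of the thinning for which (6) and all the preceding properties hold.

Let $I\times J$ have both sides at least $m$ and uncovered fraction at most $\gamma$. For a cell $\varphi$, let $x_\varphi$ and $y_\varphi$ be the fractions of $I$ and $J$ that are lines of $\varphi$. Let $z_\varphi\le x_\varphi y_\varphi$ be the fraction of $I\times J$ that it owns. Put $\sigma=\gamma/(2\tau)$. Call a cell *small* if $x_\varphi,y_\varphi\le\sigma$, and *large* if $x_\varphi,y_\varphi>\sigma$.

Let $z$ be the fraction of $I\times J$ owned by kept small cells. Sample $\tau$ rows from $I$ and $\tau$ columns from $J$, independently and uniformly. Given that a specified sampled entry is owned by a kept small cell, the other $2\tau-2$ sampled lines all avoid that cell with probability at least $1-\gamma$. The expected number of kept cells in (6) is therefore at least $(1-\gamma)z\tau^2$.

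Each dropped cell in (6) contributes an uncovered entry, so the expected number of dropped cells is at most $\gamma\tau^2$. Taking expectations in (6) gives $z\le3\gamma$.

Next we show that
$$\sum_{\varphi:\,x_\varphi>\sigma}x_\varphi\le1+o(1),\qquad\sum_{\varphi:\,y_\varphi>\sigma}y_\varphi\le1+o(1).\tag{7}$$
By inclusion–exclusion and the second fact, any $t$ cells satisfy $\sum x_\varphi\le1+t^2M/m$. For $t\le\lceil2/\sigma\rceil=O(\log K)$, the last term is $o(1)$. Hence fewer than $\lceil2/\sigma\rceil$ cells have $x_\varphi>\sigma$, and the first bound follows. The second is symmetric.

By (7), the cells that are neither small nor large own a fraction $O(\sigma)=o(1)$ of the rectangle. The kept large cells must therefore own a fraction at least $1-5\gamma$. Since $z_\varphi\le x_\varphi y_\varphi$, (7) shows that one of them, $\varphi_*$, has $x_{\varphi_*}\ge1-6\gamma$. The other large cells have $\sum x_\varphi\le7\gamma$. Consequently
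$$z_{\varphi_*}\ge1-12\gamma.$$

Take the uniform distributions on the members of $I$ and of $J$ that are lines of $\varphi_*$, and project them to the template. Their point masses are at most $h/((1-12\gamma)m)\le4/v$. Independent draws from them are adjacent with probability at least $1-12\gamma$. Lemma S.2(c) gives an attribute $r_k$ of $\varphi_*$ such that
$$\frac{|I\cap R_k|\,|J\cap C_k|}{|I|\,|J|}\ge(1-12\gamma)(1-193\gamma)\ge0.995.$$
Since $|R_k|=|C_k|\le3m$, at most $m/20$ lines of $I\times J$ lie outside $r_k$. With (5), this proves Assumption 3.

**Designs one flip away.** By symmetry, suppose that the flip adds row $i$ to $r_k$ or removes it. The witness set of a flip of $\mathbf Q$ changes by at most one entry. The witness set of a flip of $\mathbf A$ changes only if it is $W_{il}$ for some $l\ne k$, and then only in the columns $C_k\cap C_l$.

By Lemma S.2(b) and the second fact, $|C_k\cap C_l|\le\max(a/q,2M)\le\zeta a$. So (5) leaves a margin of at least $(f-3\zeta)a\ge m$. All sides remain at most $a+1\le3m$.

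The flip changes at most $a$ ideal responses. If a rectangle has sides at least $m$ and uncovered fraction at most $\gamma_0$ after the flip, then its uncovered fraction before the flip was at most $\gamma_0+a/m^2\le\gamma$. It therefore has at most $m/20+1\le m/10$ lines outside some attribute of the new design. Assumption 3 continues to hold. ∎
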